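# An Exact Constraint Qualification for PDE-Constrained Generalized Nash Equilibrium Problems with Individual State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized Nash equilibrium problems (GNEPs) governed by the Poisson equation on a bounded connected domain in at most three dimensions. Each player has box constraints on a distributed control, an individual pointwise lower bound on the state, and a convex state cost plus a quadratic control cost. A condition on the constraints, the absence of deadlocks, is shown to be necessary and sufficient for an equilibrium to exist for all such costs. It is also equivalent to the subsequential strong convergence, for all such costs, of inexact equilibria of the Moreau–Yosida relaxation to equilibria of the GNEP, with player-dependent penalty parameters. For a shared constraint, the condition is mere feasibility. For tracking costs, a $C^{1,1}$ boundary, bounded data and Hölder continuous obstacles on sufficiently thick sets, we also obtain a sharp rate without a Slater point.

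**Key words:** *generalized Nash equilibrium problem, state constraints, constraint qualification, Moreau–Yosida relaxation, maximum principle*

**Mathematics Subject Classification:** *49J20, 49K20, 49M, 90C, 91A10*

## 1 Introduction

When several agents feed one diffusion process, a required level of the state can often be maintained only by their combined effort. The agents may also be responsible for different levels in different regions. A player then has no feasible response to some decisions of the competitors, and the classical existence theory going back to Debreu [3] does not apply.

Hintermüller and Surowiec [8] studied an elliptic game with tracking costs and one shared constraint $y\ge\psi$. Following [13], they penalized this constraint. Their main result [8, Theorem 2.6] states that a sequence of penalized equilibria converges weakly to an equilibrium of the GNEP. Strong convergence and multipliers are added in [8, Theorem 2.11]. Both theorems assume *strict uniform feasible responses* (SUFR): each player alone can enforce $y\ge\psi+\varepsilon$, whatever the others do. The obstruction caused by empty response sets is pointed out in [8, Remark 2.7].

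For shared constraints, later work uses the normalized equilibria of Rosen [15], see [4, 9, 11]. Their existence needs only a feasible point, and we do not claim this fact as new. That approach does not cover individual constraints, for which equilibria can fail to exist even in finite dimensions [10, Proposition B.1].

The general existence theorem of Kanzow and Steck [12, Theorem 4.4] asks for Mosco continuous constraint maps with nonempty values on an invariant set, and they derive the continuity from Robinson's constraint qualification. Bongarti and Hintermüller [1] replace lower semicontinuity by convexity of the graphs. In our setting the graphs are always convex, but Example 4.2 shows that this does not suffice, even with a strictly feasible strategy. Closest to our limit analysis is the work of Reulke, Touati and El-Azouzi [14] on scalar strategies. They identify limits of penalized equilibria, assuming that each constraint map is at every point lower semicontinuous or a singleton and that the penalties are strictly convex off the feasible sets.

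In this paper, each player has an individual lower bound on the state, and we determine exactly what can replace SUFR. Call an infeasible strategy a *deadlock* if every player whose constraint is violated already uses the largest admissible control. Our main result, Theorem 2.7, shows that the following are equivalent:

- There is no deadlock.
- The relaxation is consistent for all convex costs of the form (2.1).
- An equilibrium exists for all these costs, or merely for all tracking costs.

Consistency includes strong convergence, inexact solutions, and penalty parameters that grow at unrelated speeds. For the game of [8], feasibility alone therefore implies that the limits of inexact penalized equilibria are precisely all equilibria, normalized or not. The main tool is a linear error bound in a weighted $L^1$-norm that needs no Slater point. It relies on the strong maximum principle, and we make no claim for bilateral state constraints.

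Section 2 contains the main theorem and the optimality conditions. In Section 3, we add a restoration step to the penalty method and prove a rate for tracking costs and more regular data. Section 4 gives examples, one of which shows that the rate is sharp.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$-spaces and their products, and $(\cdot)_+=\max(0,\cdot)$. Inequalities between controls hold componentwise and almost everywhere. The tuple $(v,u_{-i})$ is $u$ with $v$ in its $i$th place. The mass of a nonnegative measure $\lambda$ is $\|\lambda\|_{\mathcal M}$, and $c,C$ denote generic positive constants.

## 2 A GNEP with Individual State Constraints in Function Space

We fix the following *constraint data*, where $i=1,\dots,N$ and $N\ge1$:

- $\Omega\subset\mathbb R^d$, $d\le3$, is open, bounded and connected. The Dirichlet solution operator $S=(-\Delta)^{-1}$ maps $L^2(\Omega)$ compactly into $\{y\in C(\overline\Omega):y|_{\partial\Omega}=0\}$.
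- $B_i\subset\Omega$ is measurable, $a_i\le b_i$ belong to $L^2(B_i)$, and $f\in L^2(\Omega)$.
- $K_i\subset\overline\Omega$ is nonempty and compact, $\psi_i\in C(K_i)$, and $\psi_i<0$ on $K_i\cap\partial\Omega$.
- $m_i$ is a finite nonnegative Borel measure with support $K_i$.

The assumption on $S$ holds on Lipschitz domains, and it follows from the regularity assumed in [8]. Functions on $B_i$ are extended by zero. We set

$$U_i=\{v\in L^2(B_i):a_i\le v\le b_i\},\qquad U=\prod_{i=1}^NU_i,\qquad y(u)=S\Big(\sum_{k=1}^Nu_k+f\Big).$$

Costs are called *admissible* if

$$J_i(u)=\Theta_i(y(u))+\frac{\alpha_i}{2}\|u_i\|^2,\qquad \alpha_i>0,\quad \Theta_i:C(\overline\Omega)\to\mathbb R\ \text{convex and continuous}.\tag{2.1}$$

They are *tracking costs* if $\Theta_i(y)=\frac12\|y-y_d^i\|^2$ with $y_d^i\in L^2(\Omega)$. The constraint violation and the feasible responses of player $i$ are

$$\eta_i(u)=\max_{K_i}\,(\psi_i-y(u))_+,\qquad \Gamma_i(u_{-i})=\{v\in U_i:\eta_i(v,u_{-i})=0\}.$$

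A strategy $u\in U$ is *feasible* if $\eta_i(u)=0$ for all $i$.

**Definition 2.1 (Nash Equilibrium).** A feasible strategy $u$ is an equilibrium of the GNEP if, for every $i$, the control $u_i$ minimizes $J_i(\cdot,u_{-i})$ over $\Gamma_i(u_{-i})$.

We speak of the *shared case* if $K_i,\psi_i,m_i$ do not depend on $i$. The game of [8] is the shared case with $K_i=\overline\Omega$, Lebesgue measure and tracking costs. There the controls are also defined outside $B_i$, where they decouple from the game. Connectedness is not assumed there, but with tracking costs the game splits into independent games on the components of $\Omega$.

For $\gamma\in(0,\infty)^N$, let NEP$_\gamma$ be the game in which player $i$ minimizes

$$J_i(u)+\gamma_iP_i(u),\qquad P_i(u)=\frac12\int_{K_i}(\psi_i-y(u))_+^2\,dm_i,\tag{2.2}$$

over $u_i\in U_i$. Player-dependent parameters were used in finite dimensions in [5]. We call $u\in U$ an *$\varepsilon$-equilibrium* of NEP$_\gamma$ if no player can lower (2.2) by more than $\varepsilon$ through a unilateral change.

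The set $U$ is convex, and it is compact and metrizable in the weak topology. If $u^n\rightharpoonup u$ in $U$, then $y(u^n)\to y(u)$ uniformly. Thus $\eta_i$, $P_i$ and $\Theta_i(y(\cdot))$ are weakly continuous on $U$, while $J_i$ is bounded and weakly lower semicontinuous.

**Theorem 2.2 (Existence for NEP$_\gamma$).** *For admissible costs and every $\gamma\in(0,\infty)^N$, NEP$_\gamma$ has an equilibrium.*

*Proof.* We argue as in [8, Theorem 2.3]. By strong convexity, player $i$ has a unique best response $T_i(u)$. Suppose that $u^n\rightharpoonup u$ and, along a subsequence, $T_i(u^n)\rightharpoonup v$. Taking the lower limit in the inequalities that define $T_i(u^n)$ gives $v=T_i(u)$. Hence $T:U\to U$ is weakly continuous, and the Schauder–Tychonoff theorem yields a fixed point. □

**Definition 2.3 (No Deadlock).** A strategy $u\in U$ is a *deadlock* if it is infeasible and $u_i=b_i$ for every $i$ with $\eta_i(u)>0$. The constraint data satisfy (ND) if there is no deadlock.

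**Remark 2.4.** By the maximum principle, $y$ is order preserving. Hence $\Gamma_i(u_{-i})\neq\emptyset$ if and only if $b_i\in\Gamma_i(u_{-i})$. At a deadlock, some player therefore has no feasible response. Consequently SUFR implies (ND), even when it is required only with $\varepsilon=0$.

We now quantify the monotonicity of $y$. The compact sets $\{z\in K_i:\psi_i(z)\ge y(a)(z)\}$ do not meet $\partial\Omega$. Fix a nonempty compact set $K\subset\Omega$ containing all of them. Since $y(u)\ge y(a)$ for $u\in U$, *every point at which a state constraint is active or violated lies in $K$*.

There is a function $\rho\in C(\overline\Omega)$, positive in $\Omega$, such that

$$(Sw)(z)\ge|w|_\rho:=\int_\Omega\rho\,|w|\,dx\qquad\text{for all }z\in K,\quad 0\le w\in L^2(\Omega).\tag{2.3}$$

This is an interior version of a known inequality, cf. [2, Lemma 3.2]. To verify it, note that $h=Sw$ is nonnegative and superharmonic. On a ball whose threefold enlargement lies in $\Omega$, the mean value inequality bounds $h$ from below by $2^{-d}$ times its average over the ball. Fix a ball $D\Subset\Omega$, and cover $K\cup\overline D$ by finitely many such balls with connected union. Passing through the overlaps gives $\min_Kh\ge c\int_Dh\,dx=c\,(S\chi_D,w)$. We may thus take $\rho=cS\chi_D$.

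Next, we complete the response sets by putting

$$\widehat\Gamma_i(u_{-i})=\Gamma_i(u_{-i})\cup\{b_i\}.$$

This closed convex set equals $\Gamma_i(u_{-i})$ whenever the latter is nonempty. For $u\in U$, let $R_i(u)=u_i+t(b_i-u_i)$, where $t\in[0,1]$ is the smallest number for which this control belongs to $\widehat\Gamma_i(u_{-i})$.

**Lemma 2.5 (Error Bound and Continuity).** *For every $u\in U$ and every $i$, the following hold.*

(a) $|R_i(u)-u_i|_\rho\le\eta_i(u)$.

(b) *If $u^n\rightharpoonup u$ in $U$ and $v\in\widehat\Gamma_i(u_{-i})$, then there are $v^n\in\widehat\Gamma_i(u^n_{-i})$ with $v^n\to v$ strongly.*

(c) *$\widehat\Gamma_i(u_{-i})$ is the set of minimizers of $P_i(\cdot,u_{-i})$ over $U_i$.*

*Proof.* (a) Let $t$ be as in the definition of $R_i(u)$. The case $t=0$ is trivial. For $0\le s<t$, the control $u_i+s(b_i-u_i)$ violates constraint $i$ at some $z\in K_i\cap K$. By (2.3),

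$$s|b_i-u_i|_\rho\le s\,S(b_i-u_i)(z)<\psi_i(z)-y(u)(z)\le\eta_i(u).$$

Now let $s\uparrow t$.

(b) If $v=b_i$, take $v^n=b_i$. Otherwise $\eta_i(v,u_{-i})=0$, and we take $v^n=R_i(v,u^n_{-i})=v+t_n(b_i-v)$. By (a),

$$t_n|b_i-v|_\rho\le\eta_i(v,u^n_{-i})\to0.$$

Since $|b_i-v|_\rho>0$, it follows that $t_n\to0$.

(c) As $m_i$ has support $K_i$, we have $P_i(v,u_{-i})=0$ exactly when $v\in\Gamma_i(u_{-i})$. This settles the case $\Gamma_i(u_{-i})\ne\emptyset$. Otherwise, let $v\in U_i\setminus\{b_i\}$. The set on which $v$ violates constraint $i$ has positive $m_i$-measure and lies in $K$. Moreover $y(b_i,u_{-i})\ge y(v,u_{-i})$, with strict inequality on $K$ by (2.3). Hence $P_i(b_i,u_{-i})<P_i(v,u_{-i})$. □

Moving along a segment toward a strictly feasible control is the device used in [8]. In Lemma 2.5, the endpoint $b_i$ need not even be feasible.

We call $u\in U$ an *extended equilibrium* if, for every $i$, the control $u_i$ belongs to $\widehat\Gamma_i(u_{-i})$ and minimizes $J_i(\cdot,u_{-i})$ over this set. By the definitions,

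$$\begin{gathered}\text{the feasible extended equilibria are exactly the equilibria of the GNEP,}\\ \text{and every infeasible extended equilibrium is a deadlock.}\end{gathered}\tag{2.4}$$

By Lemma 2.5(c), each player at an extended equilibrium minimizes the cost among the minimizers of the penalty. This viewpoint, and the division of the next proof into these two minimizations, also appear in [14, Lemma 1 and Theorem 2].

**Theorem 2.6 (Limits of the Relaxed Problems).** *Let the costs be admissible and let $\min_i\gamma_i^n\to\infty$.*

(a) *Let $u^n$ be an $\varepsilon_n$-equilibrium of NEP$_{\gamma^n}$, where $\varepsilon_n\to0$. Then every weakly convergent subsequence of $\{u^n\}$ converges strongly, and its limit is an extended equilibrium.*

(b) *Every extended equilibrium is an $\varepsilon_n$-equilibrium of NEP$_{\gamma^n}$ for some sequence $\varepsilon_n\to0$.*

*Proof.* (a) Relabel so that $u^n\rightharpoonup u$, and fix $i$. The deviation to $b_i$ gives

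$$\gamma_i^n\big[P_i(u^n)-P_i(b_i,u^n_{-i})\big]\le J_i(b_i,u^n_{-i})-J_i(u^n)+\varepsilon_n\le C.$$

Thus $P_i(u)\le P_i(b_i,u_{-i})$, and Lemma 2.5(c) shows that $u_i\in\widehat\Gamma_i(u_{-i})$.

Let $v\in\widehat\Gamma_i(u_{-i})$, and choose $v^n$ by Lemma 2.5(b). Lemma 2.5(c) gives $P_i(v^n,u^n_{-i})\le P_i(u^n)$. The deviation to $v^n$ therefore yields $J_i(u^n)\le J_i(v^n,u^n_{-i})+\varepsilon_n$, whatever the size of $\gamma_i^n$. Consequently,

$$J_i(u)\le\liminf_nJ_i(u^n)\le\limsup_nJ_i(u^n)\le J_i(v,u_{-i}).$$

Hence $u$ is an extended equilibrium. The choice $v=u_i$ gives $J_i(u^n)\to J_i(u)$. It follows that $\|u_i^n\|\to\|u_i\|$, so the convergence is strong.

(b) Let $u$ be an extended equilibrium. Let $v^n$ be the best response of player $i$ to $u_{-i}$ in NEP$_{\gamma^n}$. The gain from this deviation is

$$0\le g_n=J_i(u)-J_i(v^n,u_{-i})-\gamma_i^n\big[P_i(v^n,u_{-i})-P_i(u)\big].$$

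The bracket is nonnegative by Lemma 2.5(c), and it is at most $C/\gamma_i^n$. Every weak accumulation point $v$ of $\{v^n\}$ thus lies in $\widehat\Gamma_i(u_{-i})$ and satisfies $J_i(v,u_{-i})\ge J_i(u)$. Since $g_n\le J_i(u)-J_i(v^n,u_{-i})$, weak lower semicontinuity gives $g_n\to0$. Take $\varepsilon_n$ to be the largest of the $N$ gains. □

We can now prove the main result.

**Theorem 2.7 (Exact Condition for Consistency and Existence).** *For given constraint data, the following are equivalent.*

(i) *(ND) holds.*

(ii) *For all admissible costs, whenever $\min_i\gamma_i^n\to\infty$ and $\varepsilon_n\to0$, every sequence of $\varepsilon_n$-equilibria of NEP$_{\gamma^n}$ has a subsequence that converges strongly to an equilibrium of the GNEP.*

(iii) *The GNEP has an equilibrium for all admissible costs.*

(iv) *The GNEP has an equilibrium for all tracking costs with $\alpha_i>0$ and $y_d^i\in C_c^\infty(\Omega)$.*

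*Moreover, every equilibrium of the GNEP is the limit of a sequence as in (ii).*

*Proof.* The implication (i)⇒(ii) follows from the weak compactness of $U$, Theorem 2.6(a) and (2.4). Theorem 2.2 gives (ii)⇒(iii), and (iii)⇒(iv) is trivial. The final assertion follows from Theorem 2.6(b).

To prove (iv)⇒(i), suppose that (iv) holds and that $\bar u$ is a deadlock. Choose $\varphi_i^n\in C_c^\infty(\Omega)$ with $\varphi_i^n\to\bar u_i$ in $L^2(\Omega)$. Let $J_i^n$ be the tracking costs with

$$\alpha_i=n,\qquad y_d^i=-n\Delta\varphi_i^n.$$

Since $(y(u),y_d^i)=n\big(\sum_ku_k+f,\varphi_i^n\big)$, we have, up to terms independent of $u_i$,

$$\frac1nJ_i^n(u)=\frac12\|u_i-\bar u_i\|^2+(u_i,\bar u_i-\varphi_i^n)+\frac1{2n}\|y(u)\|^2.$$

The last two terms tend to zero uniformly on $U$. By (iv), the $n$th game has an equilibrium $u^n$. Hence there are $e_n\to0$ such that

$$\|u_i^n-\bar u_i\|^2\le\|v-\bar u_i\|^2+e_n\qquad\text{for all }i\text{ and all }v\in\Gamma_i(u^n_{-i}).\tag{2.5}$$

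By monotonicity, $v=\max(u_i^n,\bar u_i)$ belongs to $\Gamma_i(u^n_{-i})$. Inserting it into (2.5) gives $\|(\bar u_i-u_i^n)_+\|^2\le e_n$. Along a subsequence, therefore, $u^n\rightharpoonup u$ with $u\ge\bar u$.

We claim that $\bar u_i\in\widehat\Gamma_i(u_{-i})$ for every $i$. If $\eta_i(\bar u)=0$, this follows from $y(\bar u_i,u_{-i})\ge y(\bar u)$. If $\eta_i(\bar u)>0$, it follows from $\bar u_i=b_i$.

Lemma 2.5(b) now provides $v^n\in\widehat\Gamma_i(u^n_{-i})$ with $v^n\to\bar u_i$. Since $u^n$ is feasible, $\widehat\Gamma_i(u^n_{-i})=\Gamma_i(u^n_{-i})$. We may thus insert $v^n$ into (2.5), and obtain $u^n\to\bar u$. But then $\bar u$ is feasible, which is a contradiction. □

The condition (ND) can be verified directly in two natural situations.

**Corollary 2.8 (A Shared Constraint).** *In the shared case, the statements (i)–(iv) hold if and only if a feasible strategy exists.*

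*Proof.* An infeasible strategy violates the constraints of all players, so the only possible deadlock is $b$. By monotonicity, $b$ is feasible if any strategy is. □

For the game of [8], SUFR means $y(b_i,a_{-i})\ge\psi+\varepsilon$ for every $i$. Corollary 2.8 replaces this by the necessary condition $y(b)\ge\psi$. In the second situation, each player is responsible for a territory that contains that player's control region.

**Corollary 2.9 (Territorial Constraints).** *Let $\psi\in C(\overline\Omega)$ be negative on $\partial\Omega$. Suppose that $B_i\subset K_i$ and $\psi_i=\psi|_{K_i}$ for all $i$, and that*

$$-\Delta\psi\le\sum_{i=1}^Nb_i+f\quad\text{in the sense of distributions on }\Omega.$$

*Then the statements (i)–(iv) hold.*

*Proof.* Suppose that $u$ is a deadlock. The open set $V=\{y(u)<\psi\}$ is nonempty, and $\overline V\subset\Omega$. If $\eta_i(u)>0$, then $u_i=b_i$. If $\eta_i(u)=0$, then $V\cap K_i=\emptyset$, so $u_i=b_i=0$ on $V$. Hence

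$$-\Delta y(u)=\sum_ib_i+f\ge-\Delta\psi\quad\text{in }V.$$

The continuous function $y(u)-\psi$ is thus superharmonic in $V$ and vanishes on $\partial V$. It is therefore nonnegative in $V$, a contradiction. □

We turn to multipliers, for tracking costs. Let $S^*:\mathcal M(\overline\Omega)\to L^2(\Omega)$ be the adjoint of $S$, so that $S^*\lambda$ is the very weak solution of $-\Delta p=\lambda$ with zero boundary values. Let $\Pi_i$ denote restriction to $B_i$ followed by the pointwise projection onto $[a_i,b_i]$. By convexity, $u$ is an equilibrium of NEP$_\gamma$ if and only if, for all $i$,

$$u_i=\Pi_i(p_i/\alpha_i),\qquad p_i=S(y_d^i-y(u))+S^*\lambda_i,\tag{2.6}$$

with $\lambda_i=\gamma_i(\psi_i-y(u))_+\,m_i$. These measures are supported in $K$. By (2.3) and duality,

$$S^*\lambda\ge\|\lambda\|_{\mathcal M}\,\rho\quad\text{a.e., for every }\lambda\ge0\text{ supported in }K.\tag{2.7}$$

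For a feasible $u$, let $A_i(u)=\{z\in K_i:y(u)(z)=\psi_i(z)\}$. We call player $i$ *stationary* at $u$ if (2.6) holds with some measure $\lambda_i\ge0$ supported in $A_i(u)$. We call player $i$ *pinned* at $u$ if $u_i=b_i$ and $A_i(u)\neq\emptyset$.

**Theorem 2.10 (Convergence of Multipliers and Optimality Conditions).** *Consider tracking costs.*

(a) *Assume (ND), and let $u^n$ be equilibria of NEP$_{\gamma^n}$ with $\min_i\gamma_i^n\to\infty$. Along a subsequence, $u^n$ converges strongly to an equilibrium $u$ of the GNEP, and for each $i$ one of the following holds:*

- *$\lambda_i^n\rightharpoonup^*\lambda_i$, $p_i^n\to p_i$ in $L^2(\Omega)$, and player $i$ is stationary at $u$ with this pair;*
- *$\|\lambda_i^n\|_{\mathcal M}\to\infty$, and player $i$ is pinned at $u$.*

(b) *Whether or not (ND) holds, a feasible strategy is an equilibrium if and only if every player is stationary or pinned.*

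*Proof.* (a) By Theorem 2.7, we may assume that $u^n\to u$, where $u$ is an equilibrium. We may also assume that each $\{\lambda_i^n\}$ either converges weakly-$*$ or has masses tending to infinity.

In the first case, the compactness of $S$ gives $S^*\lambda_i^n\to S^*\lambda_i$ in $L^2(\Omega)$, so (2.6) passes to the limit. The states converge uniformly, and $\lambda_i^n$ vanishes where $y(u^n)>\psi_i$. Hence $\lambda_i$ is supported in $A_i(u)$.

In the second case, (2.7) gives $p_i^n\to+\infty$ almost everywhere, and thus $u_i=b_i$. For large $n$, the state $y(u^n)$ lies below $\psi_i$ somewhere on $K_i$. Uniform convergence and the feasibility of $u$ give $A_i(u)\ne\emptyset$.

(b) If player $i$ is pinned, then $\Gamma_i(u_{-i})=\{b_i\}$ by (2.3). If player $i$ is stationary, then (2.6) gives, for all $v\in\Gamma_i(u_{-i})$,

$$\big(\alpha_iu_i+S(y(u)-y_d^i),\,v-u_i\big)\ge\int\big(y(v,u_{-i})-\psi_i\big)\,d\lambda_i\ge0.$$

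In both cases $u_i$ is a best response.

Conversely, let $u$ be an equilibrium, and absorb $u_{-i}$ into $f$. The resulting one-player game satisfies (ND) by Corollary 2.8, and its only equilibrium is $u_i$. Part (a), applied to this game, shows that player $i$ is stationary or pinned. □

SUFR excludes pinned players. Example 4.3 shows that a pinned player may have no multiplier at all.

## 3 The Algorithm and Its Rate of Convergence

Equilibria of NEP$_\gamma$ are in general infeasible. The maps $R_i$ restore feasibility through one scalar search per player, and these searches are independent of each other.

**Algorithm 1**

1. Choose $\gamma\in[1,\infty)^N$.
2. Compute an equilibrium $u$ of NEP$_\gamma$.
3. Set $v=R(u):=(R_1(u),\dots,R_N(u))$.
4. Stop with $v$, or increase $\min_i\gamma_i$ and return to Step 2.

**Proposition 3.1 (Restoration of Feasibility).** *(ND) holds if and only if $R(u)$ is feasible for every $u\in U$.*

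*Proof.* Let $v=R(u)$, so that $v\ge u$. If $v_i\in\Gamma_i(u_{-i})$, then $\eta_i(v)=0$ by monotonicity. Otherwise $v_i=b_i$. Thus $v$ is feasible or a deadlock. Conversely, every deadlock is an infeasible fixed point of $R$. □

For the rate, we assume the following:

**(H)** The costs are tracking costs, $\partial\Omega$ is of class $C^{1,1}$, and $a_i,b_i,f$ are bounded. For some $\beta\in(0,1]$, we have $\psi_i\in C^{0,\beta}(K_i)$. Every ball of radius $r\le1$ centered in $K_i$ has $m_i$-measure at least $cr^d$.

The last requirement holds for Lebesgue measure on $\overline\Omega$.

We record some consequences of (H). Let $\delta=\operatorname{dist}(\cdot,\partial\Omega)$, let $r_0=\frac12\min_K\delta$, and let $G$ be the Green function of $\Omega$. By $W^{2,p}$-regularity and Hopf's lemma [6, Theorem 9.15 and Lemma 3.4], the states $y(u)$, $u\in U$, are uniformly Lipschitz, and $c\delta\le\rho\le C\delta$. For $z\in K$, the function $G(z,\cdot)$ is harmonic in $\{\delta<r_0\}$ and uniformly bounded on $\{\delta=r_0\}$. Comparison with the superharmonic function $\rho$ gives

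$$G(z,x)\le C\delta(x)\qquad\text{for }z\in K,\quad\delta(x)\le r_0.\tag{3.1}$$

For functions $w$ with $0\le w\le\max_i\|b_i-a_i\|_{L^\infty}$, we have

$$\|w\|^2\le C\|w\|_{L^1}\le C|w|_\rho^{1/2},\qquad\max_KSw\le C|w|_\rho^{1/2}.\tag{3.2}$$

Indeed, splitting $\Omega$ at $\delta=s$ gives $\|w\|_{L^1}\le C(s+|w|_\rho/s)$, and we take $s=|w|_\rho^{1/2}$. For the last bound, note that $\|G(z,\cdot)\|$ is bounded by the norm of $S:L^2(\Omega)\to C(\overline\Omega)$. Together with (3.1), this gives $\int_\Omega G(z,x)^2/\rho(x)\,dx\le C$ for $z\in K$. The Cauchy–Schwarz inequality then yields $Sw(z)\le C(\int_\Omega\rho w^2dx)^{1/2}\le C|w|_\rho^{1/2}$.

**Theorem 3.2 (Rate of Convergence without a Slater Point).** *Assume (ND) and (H), and set*

$$\theta=\frac{\beta}{6\beta+4d}.$$

*Let $\gamma_*=\min_i\gamma_i\ge1$, let $u$ be any equilibrium of NEP$_\gamma$, and let $v=R(u)$. Then $v$ is feasible, and the following hold with $C$ independent of $\gamma$ and $u$.*

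(a) $\|v-u\|\le C\gamma_*^{-\theta}$.

(b) *$J_i(v)\le J_i(w,v_{-i})+C\gamma_*^{-\theta}$ for all $i$ and all $w\in\Gamma_i(v_{-i})$.*

(c) *In the shared case with $\gamma_1=\dots=\gamma_N$, the equilibrium $u$ is unique. There is an equilibrium $u^*$ of the GNEP, independent of $\gamma$, with $\|u-u^*\|\le C\gamma_*^{-\theta}$.*

*For every $d\le3$ and $\beta\in(0,1]$, the exponent in (a) and (c) cannot be increased.*

*Proof.* Feasibility follows from Proposition 3.1, and sharpness is proved in Example 4.3. The partial gradients of $J_i$ with respect to all controls are bounded in $L^\infty$, uniformly on $U$. Hence $J_i$ is Lipschitz on $U$ for the $L^1$-norm.

(a) Put $\sigma_i=|v_i-u_i|_\rho$, so that $\sigma_i\le\eta_i(u)$ by Lemma 2.5(a). As in [7], Hölder continuity relates the violation to the mass of the multiplier. Near a maximum point in $K_i$, the function $(\psi_i-y(u))_+$ is at least $\eta_i(u)/2$ up to the distance $c\,\eta_i(u)^{1/\beta}\le1$. Therefore

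$$\|\lambda_i\|_{\mathcal M}\ge c\gamma_i\,\eta_i(u)^{1+d/\beta}\ge c\gamma_*\sigma_i^{1+d/\beta}.$$

On the other hand, (2.7), the projection formula (2.6) and (3.2) give

$$\|\lambda_i\|_{\mathcal M}\,\sigma_i\le(S^*\lambda_i,v_i-u_i)\le\big(\alpha_iu_i+S(y(u)-y_d^i),\,v_i-u_i\big)\le C\sigma_i^{1/2}.$$

It follows that $\gamma_*\sigma_i^{3/2+d/\beta}\le C$, that is, $\sigma_i\le C\gamma_*^{-4\theta}$. By (3.2),

$$\|v_i-u_i\|^2+\|v_i-u_i\|_{L^1}+\max_KS(v_i-u_i)\le C\gamma_*^{-2\theta}.\tag{3.3}$$

(b) Let $w\in\Gamma_i(v_{-i})$. Violations occur only in $K$, so (3.3) gives $\eta_i(w,u_{-i})\le C\gamma_*^{-2\theta}$. Put $\tilde w=R_i(w,u_{-i})$. Then $\|\tilde w-w\|_{L^1}\le C\gamma_*^{-\theta}$ by Lemma 2.5(a) and (3.2). Since $\tilde w$ minimizes $P_i(\cdot,u_{-i})$ and $u$ is an equilibrium of NEP$_\gamma$, we have $J_i(u)\le J_i(\tilde w,u_{-i})$. The Lipschitz property of $J_i$ and (3.3) now give (b).

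(c) We use the known reduction of this case to one optimization problem, cf. [9]. The strongly convex functional

$$\Phi(u)=\frac12\|y(u)\|^2+\sum_{i=1}^N\Big(\frac{\alpha_i}2\|u_i\|^2-(Sy_d^i,u_i)\Big)$$

differs from $J_i$ by terms independent of $u_i$. Its minimizer $u^*$ over the feasible strategies is therefore an equilibrium of the GNEP. Adding the players' first-order conditions shows that $u$ is the unique minimizer of $\Phi+\gamma_*P_1$ over $U$. The functional $\Phi$ is also Lipschitz on $U$ for the $L^1$-norm. By strong convexity, the feasibility of $v$, and (3.3),

$$\frac{\min_i\alpha_i}{2}\|u^*-u\|^2\le\Phi(u^*)-\Phi(u)-\gamma_*P_1(u)\le\Phi(v)-\Phi(u)\le C\gamma_*^{-2\theta}.\qquad\square$$

For a single objective with a Slater point, faster rates are available [7]. Theorem 3.2 needs no such point, and parts (a) and (b) apply to games with individual constraints.

## 4 Examples

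**Example 4.1 (Every player can be left without a response).** Let $N\ge2$, let the $B_i$ be disjoint sets of positive measure, and let $a_i<b_i$. Take $K_i=\overline{B_i}$ and $\psi_i=\psi|_{K_i}$, where $\psi=y(b)-s$ with a constant $s>0$. By Corollary 2.9, an equilibrium exists for all admissible costs. However, $\Gamma_i(a_{-i})=\emptyset$ as soon as

$$s<\max_{K_i}S\Big(\sum_{k\ne i}(b_k-a_k)\Big),$$

and the right-hand side is positive. For small $s$, SUFR thus fails for every player, even with $\varepsilon=0$.

**Example 4.2 (Strict feasibility does not suffice).** Let $N=2$, $B_i=\Omega$, $K_i=\overline\Omega$, $a_i=0$, $b_i=1$ and $f=0$. With $e=S1$, set

$$\psi_1=2e-\tfrac12\max_{\overline\Omega}e,\qquad\psi_2=-1.$$

Both constraint maps have convex graphs, and $y(b)=2e$ satisfies both constraints strictly. Nevertheless, $(1,0)$ is a deadlock, because its state $e$ lies below $\psi_1$ at a maximum point of $e$. For tracking costs with $y_d^2=0$, the best response of the second player is always $u_2=0$. Since $\Gamma_1(0)=\emptyset$, there is no equilibrium.

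**Example 4.3 (Sharpness of the rate).** Let $\partial\Omega$ be of class $C^{1,1}$, and fix $x_0\in\Omega$ and $\beta\in(0,1]$. Consider the shared case with Lebesgue measure on $K_i=\overline\Omega$, tracking costs, and

$$B_i=\Omega,\quad a_i=0,\quad b_i=\alpha_i=1,\quad f=y_d^i=0,\quad\psi=y(b)-|\cdot-x_0|^\beta.$$

By (2.3), the only feasible strategy is $b$. Thus (ND) and (H) hold, and $v=u^*=b$ in Theorem 3.2.

Let $u^\gamma$ be the penalized equilibrium for a common parameter $\gamma$. Put $\lambda=\gamma(\psi-y(u^\gamma))_+$ and $M=\int_\Omega\lambda\,dx$. Then $u_i^\gamma$ is the projection of $p=S\lambda-Sy(u^\gamma)$ onto $[0,1]$. Since $0\le Sy(u^\gamma)\le C\delta$, the estimates (2.7) and (3.1) give

$$p\ge(cM-C)\delta\ \text{ in }\Omega,\qquad p\le CM\delta\ \text{ in }\{\delta\le r_0\}.$$

As $u^\gamma\to b$, the second inequality forces $M\to\infty$. For large $\gamma$, it follows that

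$$u_i^\gamma\le\tfrac12\ \text{ on }\{\delta<c/M\},\qquad u_i^\gamma=1\ \text{ on }\{\delta>C/M\}.\tag{4.1}$$

By (3.1) and the second part of (4.1), we have $y(b)-y(u^\gamma)\le CM^{-2}$ on $K$. Since $\lambda$ vanishes outside $K$,

$$M\le\gamma\int_\Omega\big(CM^{-2}-|x-x_0|^\beta\big)_+dx\le C\gamma M^{-2-2d/\beta}.$$

Hence $M\le C\gamma^{2\theta}$. The first part of (4.1) now yields

$$\|u^\gamma-b\|\ge cM^{-1/2}\ge c\gamma^{-\theta},$$

which proves the sharpness claimed in Theorem 3.2.

Finally, no player is stationary at the equilibrium $b$. For any multiplier $\lambda_i$, (3.1) would give $p_i\le C\|\lambda_i\|_{\mathcal M}\,\delta<1$ near $\partial\Omega$, contradicting $u_i=1$. The second alternative in Theorem 2.10 therefore cannot be omitted.
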